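# Sparse Witnesses for Polyhedra with Real Number Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the number of rounds of weighted least squares needed to test whether a polyhedron $\{x\in\mathbb R^n: Ax=b,\ x\ge 0\}$ is nonempty. A round consists of $O(n\log n)$ independent solves. Suppose that the polyhedron contains a point with $r$ nonzero entries and that an upper bound $K$ on the Stewart–Todd condition number of $A$ is given. We show that feasibility is then established exactly after $O(r\log n\log(nK))$ rounds, for arbitrary real $A$ and $b$ and without knowledge of $r$. The dimensions thus enter only through logarithms, whereas interior point bounds contain their square root. The point itself is found exactly if it is the only feasible one, and an approximately feasible point of any prescribed accuracy is found in general. Similar bounds hold for the column partition of a homogeneous polyhedron with sparse witnesses, and for the value of a linear program with integer data and an optimal solution of known sparsity. For nonhomogeneous polyhedra the exponent of $r$ cannot be lowered unless every Boolean circuit admits a polynomial parallel speedup.

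**Key words:** polyhedron, weighted least squares, sparse solution, condition-based complexity, parallel complexity.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, with $1\le m<n$, and let $b\in\mathbb R^m$. We study the polyhedra

$$\mathcal K=\{x:\ Ax=b,\ x\ge 0\},\qquad \mathcal P=\{x:\ Ax=0,\ e^Tx=1,\ x\ge0\},$$

where $e=(1,\dots,1)^T$. The column indices split into two sets. An index $j$ lies in $B$ if some nonnegative vector in the null space of $A$ is positive at $j$. It lies in $N$ if some nonnegative vector in the row space is positive at $j$. We call such a vector a *witness* for $j$. Clearly $\mathcal P$ is nonempty exactly when $B$ is.

Vavasis and Ye [19] showed that an interior point method finds $(B,N)$, together with witnesses, in $O(\sqrt n\log(n\bar\chi(A)))$ iterations. Here $\bar\chi(A)$ is the condition number of Stewart [15] and Todd [17], given by

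$$1/\bar\chi(A)=\inf\{\|s-x\|_2:\ s=A^Ty,\ \|s\|_2=1,\ ADx=0\text{ for some positive diagonal }D\}. \tag{1}$$

They pointed out that homogenization does not carry this bound over to $\mathcal K$, because the column $b$ can ruin the condition number.

Their bound is the same whether a witness has ten nonzero entries or $n/2$. Network algorithms do better. The Bellman–Ford method finds a shortest path with $r$ arcs after $r$ passes, however large the network is. This suggests the following question.

$$(Q)\qquad\text{Can the size of a witness take the place of the dimension, for every real matrix } A\,?$$

We measure time in *rounds*. A round solves $O(n\log n)$ weighted least squares problems over affine spaces defined by the data, none depending on the answer to another. It may also take linear combinations of vectors and perform coordinatewise arithmetic and comparisons. An interior point iteration fits in a constant number of rounds. Rounds measure parallel time with polynomial work, and we claim no saving in total work.

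In this note we answer $(Q)$ affirmatively. Suppose $\mathcal K$ contains a point $x^*$ with at most $r$ nonzero entries, where $1\le r\le n$.

- A solution of $Ax=b$ whose negative part has 1-norm at most $\epsilon$ is found in $O(r\log n\log(n\|x^*\|_\infty/\epsilon))$ rounds (Theorem 1).
- Given $K\ge\bar\chi(A)$, feasibility is established exactly in $O(r\log n\log(nK))$ rounds, whatever $b$ is. If $\mathcal K=\{x^*\}$, then $x^*$ is returned (Theorem 2).

Neither algorithm needs to know $r$. Theorem 3 gives the same bound for $(B,N)$ when every index has a witness of size at most $r$. Theorem 4 treats optimization with integer data when $r$ is given. Theorem 5 shows that a smaller power of $r$ in Theorem 2 would speed up the evaluation of all circuits.

Earlier bounds with logarithmic dependence on accuracy or conditioning contain a power of the dimension. Lee and Sidford [10] replaced $\sqrt n$ by $\sqrt m$, up to logarithms. For real $b$, the layered least squares method [20] takes $O(n^{3.5}\log(n\bar\chi(A)))$ iterations, and [3] lowered the factor $n^{3.5}$ to $n^{2.5}\log n$. Both of these also handle a real objective. The method of [4] decides feasibility with $O(m)$ successive approximate linear programs. Since $r\le m$ can always be assumed, Theorem 2 decides every instance in $O(m\log n\log(nK))$ rounds.

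The recent long-step method [9] has few outer iterations, but each contains a long sequential coordinate descent. The new strongly polynomial algorithms (see [12]) remove the condition number at the price of a high power of the dimension. Parallel first-order methods such as [6] have only logarithmic dependence on the dimension, but polynomial dependence on $1/\epsilon$. Reweighted least squares is known to recover sparse solutions when $A$ has a null space property [5]. We assume nothing of that kind.

Our method combines four known ideas. The weight update in Section 2 and its energy inequality are due to Ene and Vladu [7]. Comparing the weights of a few unknown coordinates with the total weight is Clarkson's argument [2]. Halving bounds on coordinates comes from Chubanov [1]. Fixing variables by means of a condition number goes back to Tardos [16]. What appears to be new is that the update of [7] ends quickly whenever a sparse certificate exists, even though its iterates are dense, and that this suffices to drive the halving.

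## 2 A least-squares test for a box

Let $\mathcal S$ be an affine subspace of $\mathbb R^p$, $p\ge2$, and let

$$Q=\{s:\ |s_k-q_k|\le\rho_k,\ k=1,\dots,p\},\qquad \rho\ge0,$$

be a box. We want to prove that $Q\cap\mathcal S$ is empty. Put

$$G=\{g\in\mathbb R^p:\ (q_k+\rho_kg_k)_k\in\mathcal S\},\qquad \theta=1+\frac1{64p}.$$

The box meets $\mathcal S$ exactly when $G$ contains a point with $\|g\|_\infty\le1$.

The *test* starts with weights $w=e$ and repeats the following step.

1. If $G=\emptyset$, report "empty". Otherwise let $g$ minimize $\sum_k w_kg_k^2$ over $G$. Let $E$ be the minimum value, and let $W=\sum_kw_k$.
2. If $E>W$, report "empty".
3. Otherwise replace each $w_k$ by $w_k'=w_k\max(1,\,g_k^2/\theta^2)$.

Each step is one weighted least squares problem. Define

$$T(a)=\lceil 18\,a\ln(33p^2)\rceil+2 .$$

**Lemma 1** *A report of the test is always correct. Moreover, suppose that $x\ge0$, $\gamma\in\mathbb R$ and $\lambda>0$ satisfy*

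1. *$x^Ts=\gamma$ for all $s\in\mathcal S$, and $x^Ts\ge\gamma+\lambda/16$ for all $s\in Q$;*
2. *$\rho_kx_k\le\lambda$ for all $k$;*
3. *at most $a$ indices have $\rho_kx_k>\lambda/(400p^2)$.*

*Then the test reports within $T(a)$ steps.*

PROOF. A point of $G$ with $\|g\|_\infty\le1$ would give $E\le W$. Hence reports are correct.

We first bound the weights. Consider a step that does not report. By optimality of $g$, every $g'\in G$ satisfies $\sum_k w_kg_kg_k'=E$. Since $w_k'g_k'^2\ge 2w_kg_kg_k'-w_k^2g_k^2/w_k'$, the next minimum $E'$ satisfies

$$E'\ \ge\ 2E-\sum_k\frac{w_k^2g_k^2}{w_k'}\ =\ E+\sum_k(w_k'-w_k)\frac{w_kg_k^2}{w_k'}\ \ge\ E+\theta^2\sum_k(w_k'-w_k). \tag{2}$$

The last inequality holds because $w_k'\le w_kg_k^2/\theta^2$ whenever $w_k'>w_k$. Summing (2) gives $E\ge\theta^2(W-p)$ at every step. At a step that does not report we also have $E\le W$. As all weights are at least 1, it follows that

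$$W\le p\Big(1+\frac1{\theta^2-1}\Big)\le33p^2,\qquad \|g\|_\infty\le\sqrt E\le 6p. \tag{3}$$

Next we show that a few of the weights must grow. Put $z_k=\rho_kx_k$, and let $I$ be the set of indices in hypothesis 3. The minimum of $x^Ts$ over $Q$ is $x^Tq-\sum_kz_k$, while $x^Tq+\sum_kz_kg_k=\gamma$. By hypothesis 1,

$$\sum_kz_k(|g_k|-1)\ge\lambda/16 .$$

At a step that does not report, (3) shows that the indices outside $I$ contribute at most $p\cdot6p\cdot\lambda/(400p^2)\le\lambda/64$ to this sum. Also $(\theta-1)\sum_{k\in I}z_k\le\lambda/64$. Using $z_k\le\lambda$ once more, we obtain

$$\sum_{k\in I}\max(0,|g_k|-\theta)\ge\frac1{32}.$$

Therefore

$$\prod_{k\in I}\frac{w_k'}{w_k}\ \ge\ \Big(1+\frac1{32\theta}\Big)^2\ \ge\ \frac{18}{17}. \tag{4}$$

If none of the first $t$ steps reports, then (3) and (4), applied to the weights used in step $t$, give $(18/17)^{t-1}\le(33p^2)^a$. Since $\ln(18/17)\ge1/18$, this forces $t<T(a)$. ∎

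The test never sees $x$. The certificate that it finds in the end may be dense and unrelated to $x$.

## 3 An algorithm for shrinking the box

Now let $\mathcal S$ be a linear subspace of $\mathbb R^p$, and let $u\ge0$ be a vector of upper bounds. Write

$$Q_j(u)=\{s:\ 0\le s\le u,\ s_j\ge u_j/2\}.$$

In round $t=1,2,\dots$ the *shrinking algorithm* does the following.

1. For each $j$ with $u_j>0$, it starts a test on $Q_j(\tilde u)$, where $\tilde u$ is a frozen copy of the current $u$. These tests are allowed $\min(2^\nu,T(p))$ steps, where $2^\nu$ is the largest power of 2 dividing $t$.
2. Every running test makes one step.
3. If a test on $Q_j(\tilde u)$ reports, then $u_j$ is replaced by $\min(u_j,\tilde u_j/2)$.

We also allow $u$ to be lowered by other rules between rounds.

At any time there is at most one running batch of tests for each $\nu$ with $2^\nu<T(p)$, and at most one other batch. A round therefore contains $O(p\log p)$ least squares problems.

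Reports are correct. Hence step 3 preserves the inequality $s\le u$ for any nonnegative $s\in\mathcal S$ that has satisfied it so far.

To measure progress, fix a vector $x\ge0$ orthogonal to $\mathcal S$, and put

$$\mu=\max_k u_kx_k .$$

This quantity never increases. The values of $u$ and $\mu$ *in a round* are their values when the tests of that round start.

**Lemma 2** *Let $\lambda>0$ and $1\le a\le p$. Suppose that in every round with $\lambda/2<\mu\le\lambda$, at most $a$ indices have $u_kx_k>\lambda/(400p^2)$. Then there are at most $3T(a)$ such rounds.*

PROOF. These rounds are consecutive. Let $h<2T(a)$ be the least power of 2 that is at least $T(a)$. If there are at least $h$ such rounds, one of the first $h$ has a number divisible by $h$. Its tests are allowed at least $T(a)$ steps.

In that round, take any $j$ with $u_jx_j>\lambda/2$. We have $x^Ts>\lambda/4$ on $Q_j(u)$ and $x^Ts=0$ on $\mathcal S$. The half-widths of the box are at most $u_k$, so Lemma 1 applies. Within $T(a)$ rounds all these tests report, and then $\mu\le\lambda/2$. ∎

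To treat $\mathcal K$, take $p=n+1$ and

$$\mathcal S=\{(A^Ty,\,-b^Ty):\ y\in\mathbb R^m\}. \tag{5}$$

For $x^*\in\mathcal K$, the vector $(x^*,1)$ is nonnegative and orthogonal to $\mathcal S$. Our first result involves no condition number. We write $x^-=\max(0,-x)$, and $e_j$ for the $j$th unit vector.

**Theorem 1** *Suppose that $\mathcal K$ contains a point $x^*$ with at most $r$ nonzero entries, and let $0<\epsilon\le\|x^*\|_\infty$. Given only $A$, $b$ and $\epsilon$, one can find $x$ with $Ax=b$ and $\|x^-\|_1\le\epsilon$ in*

$$O\big(r\log n\,\log(n\|x^*\|_\infty/\epsilon)\big)$$

*rounds.*

PROOF. Let $d$ be the solution of $Ad=b$ of least Euclidean norm. We may assume that $\|d^-\|_1>\epsilon$. Run the shrinking algorithm on (5), starting from $u_1=\dots=u_n=1$ and $u_p=\|d^-\|_1$, until $u_p\le\epsilon$.

Measure progress with $(x^*,1)$. Then $u_p\le\mu$ always. Initially $\mu\le n\|x^*\|_\infty$, since $\|d\|_1\le\sqrt n\|x^*\|_2$. Lemma 2, with $a=r+1$ and with $\lambda$ running through the powers of 2, gives the bound on the number of rounds.

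To recover a point, we store for each $j$ a vector $v^j$ in the null space of $(A,-b)$ and a vector $f^j\ge0$ such that

$$v^j\ge e_j-f^j,\qquad e^Tf^j\le u_j,\qquad f^j_p=0. \tag{6}$$

Initially $v^j=0$ and $f^j=e_j$ for $j\le n$, while $v^p=(d,1)$ and $f^p=(d^-,0)$.

Suppose a test on $Q_j(\tilde u)$ reports. All half-widths $\rho_k$ are positive, so $G\ne\emptyset$ and the report was caused by $E>W$. Put $h_k=-w_kg_k/\rho_k$. Optimality of $g$ says that $h$ is orthogonal to $\mathcal S$. A point $s$ of the box has $s_k=q_k+\rho_kg_k'$ with $\|g'\|_\infty\le1$, and so

$$h^Ts=\sum_kh_k\rho_k(g_k'-g_k)=E-\sum_kw_kg_kg_k'\ge E-\sqrt{EW}>0 .$$

Choose $s_j=\tilde u_j/2$. For $k\ne j$, choose $s_k=\tilde u_k$ if $h_k<0$ and $s_k=0$ otherwise. This gives

$$h_j\tilde u_j/2>\sum_{k\ne j}h_k^-\tilde u_k .$$

In particular $h_j>0$. With the vectors that were stored when the test began, set

$$v=\frac1{h_j}\Big(h+\sum_kh_k^-v^k\Big),\qquad f=\frac1{h_j}\sum_kh_k^-f^k .$$

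Then $v\ge e_j-f$, $e^Tf\le\tilde u_j/2$ and $f_p=0$. Storing this pair whenever the report lowers $u_j$ maintains (6).

At the end $v^p_p\ge1$. The first $n$ entries of $v^p$, divided by $v^p_p$, form the required $x$. ∎

## 4 Exact bounds in terms of the condition number

A nonzero vector of a subspace is *elementary* if its support is minimal. Every nonnegative vector of a subspace is a sum of nonnegative elementary ones [14]. The following property of $\bar\chi(A)$ is known (see [3]). We include its short proof.

**Lemma 3** *If $s$ is an elementary vector of the row space of $A$, then every nonzero entry satisfies $|s_k|\ge\|s\|_\infty/\bar\chi(A)$.*

PROOF. Scale so that $\|s\|_2=1$, and let $J$ be the support of $s$. The vectors of the row space supported in $J$ are the multiples of $s$. Hence the projection of the null space onto the coordinates in $J$ is the hyperplane orthogonal to $s_J$. For $k\in J$ there is therefore a null vector $x$ that agrees with $s$ on $J\setminus\{k\}$.

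Multiply all the other entries of $x$ by $\delta>0$. The resulting vector is admissible in (1), and its distance from $s$ tends to $|s_k|$ as $\delta\to0$. Thus $|s_k|\ge1/\bar\chi(A)\ge\|s\|_\infty/\bar\chi(A)$. ∎

Let $K\ge\bar\chi(A)$ be given. We start with $u_1=\dots=u_n=1$, and apply the following rule before each round.

**(R1)** For $k\le n$, if $u_k<1/K$, set $u_k=0$.

Under this rule each coordinate of a witness matters at only a few scales. The next lemma therefore needs no bound on the ratios between its entries.

**Lemma 4** *Let $p\in\{n,n+1\}$, and run the shrinking algorithm with rule (R1). Let $x\ge0$ be orthogonal to $\mathcal S$, with at most $r$ of $x_1,\dots,x_n$ nonzero. Then the number of rounds in which*

$$0<\mu\le n\max_{k\le n}u_kx_k \tag{7}$$

*is $O(r\log n\log(nK))$.*

PROOF. For $\lambda$ an integer power of 2, let $a_\lambda$ be the number of indices $k\le n$ with

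$$\lambda/(400p^2)<x_k\le K\lambda. \tag{8}$$

Consider a round with $\lambda/2<\mu\le\lambda$. If $k\le n$ and $u_kx_k>\lambda/(400p^2)$, then $1/K\le u_k\le1$, so $k$ satisfies (8). By Lemma 2 there are at most $3T(a_\lambda+1)$ such rounds.

If one of them satisfies (7), then some $k\le n$ has $u_kx_k>\lambda/(2n)$, and hence $a_\lambda\ge1$. The number of rounds satisfying (7) is thus $O(\log n\sum_\lambda a_\lambda)$. Each nonzero $x_k$ satisfies (8) for at most $1+\log_2(400p^2K)$ values of $\lambda$. ∎

For $\mathcal K$ we again use the space (5). Its last coordinate comes from $b$, and Lemma 3 says nothing about it. We control it by a second rule, applied after (R1), with $u_p=\infty$ before its first use.

**(R2)** Let $d$ minimize $\sum_{k\le n}(u_kd_k)^2$ subject to $Ad=b$. Replace $u_p$ by $\min(u_p,\sum_{k\le n}u_k|d_k|)$. If $u_p=0$, stop and declare $\mathcal K$ nonempty.

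This extra least squares problem at most doubles the number of rounds. We come to the main result.

**Theorem 2** *Let $A$ and $b$ be real, and let $K\ge\bar\chi(A)$ be given. The shrinking algorithm with rules (R1) and (R2) has the following properties.*

1. *If it stops, then $\mathcal K\ne\emptyset$.*
2. *If $\mathcal K$ contains a point with at most $r$ nonzero entries, it stops within $O(r\log n\log(nK))$ rounds.*
3. *If $\mathcal K$ is a single point, the last vector $d$ is that point.*

*In particular, the feasibility of every instance is decided in $O(m\log n\log(nK))$ rounds.*

PROOF. Call $s=(A^Ty,-b^Ty)$ *protected* if $s\ge0$ and $A^Ty$ is elementary with largest entry 1. We claim that a protected vector satisfies $s\le u$ throughout. This holds initially, and reports preserve it. Rule (R1) preserves it by Lemma 3. Rule (R2) preserves it because

$$s_p=-\sum_{k\le n}s_kd_k\le\sum_{k\le n}u_k|d_k| .$$

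Suppose $\mathcal K=\emptyset$. By Farkas' lemma there is a $y$ with $A^Ty\ge0$ and $b^Ty<0$. As $A$ has rank $m$, the number $b^Ty$ is a linear function of $A^Ty$. It is therefore negative on one of the nonnegative elementary summands of $A^Ty$. This yields a protected vector with $s_p>0$. So $u_p$ never vanishes, and part 1 follows.

For part 2, let $x^*$ be the sparse point and measure progress with $(x^*,1)$. In every round that is executed, (R2) has just ensured that

$$0<u_p\le\sqrt n\Big(\sum_{k\le n}(u_kd_k)^2\Big)^{1/2}\le\sqrt n\Big(\sum_{k\le n}(u_kx_k^*)^2\Big)^{1/2}\le n\max_{k\le n}u_kx_k^* .$$

Thus every round satisfies (7), and Lemma 4 applies.

For part 3, let $\mathcal K=\{x^*\}$ and suppose $x_k^*=0$. Duality for the problem of maximizing $x_k$ over $\mathcal K$ gives a $y$ with $A^Ty\ge e_k$ and $b^Ty=0$. Since $\mathcal K\neq\emptyset$, the function $b^Ty$ is nonnegative on each nonnegative elementary summand of $A^Ty$. It is therefore zero on each. One summand is positive at $k$, so some protected vector is positive at $k$, and $u_k$ stays positive.

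Halving never makes $u_p$ zero, so the last $d$ has $u_kd_k=0$ for all $k\le n$. It is therefore supported within the support of $x^*$. The columns in that support are independent, because $x^*$ is a vertex. Hence $d=x^*$.

Finally, a nonempty $\mathcal K$ has a vertex, which has at most $m$ nonzero entries. If the algorithm has not stopped within the bound of part 2 for $r=m$, we may declare $\mathcal K$ empty. ∎

We have a corresponding statement for the homogeneous problem. Let $r_j$ be the least number of nonzero entries in a witness for $j$, and put $r(A)=\max_jr_j$.

**Theorem 3** *Given $A$ and $K\ge\bar\chi(A)$, one can assign each index $j$ correctly to $B$ or $N$ by round $O(r_j\log n\log(nK))$. Thus the partition $(B,N)$, and with it the feasibility of $\mathcal P$, is determined in*

$$O(r(A)\log n\log(nK))$$

*rounds. The numbers $r_j$ need not be known.*

PROOF. Run the shrinking algorithm with rule (R1), with $p=n$ and with $\mathcal S$ the row space of $A$. Assign $j$ to $B$ when $u_j$ becomes zero.

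If $j\in N$, some nonnegative elementary vector of $\mathcal S$ with largest entry 1 is positive at $j$. By Lemma 3 it stays below $u$, so $j$ is never assigned to $B$.

If $j\in B$, measure progress with a sparsest witness for $j$. As long as $u_j>0$, condition (7) holds. Lemma 4 gives the bound.

At the same time, run a second copy with $\mathcal S$ the null space of $A$, and assign $j$ to $N$ when its bound becomes zero. The null space is the row space of $Z^T$, where the columns of $Z$ form a basis for it. By [19, Lemma 1], $\bar\chi(Z^T)\le\bar\chi(A)+1$. The same argument therefore applies with $K+1$ in place of $K$. ∎

## 5 Bounds for polyhedra with rational data

For rational data the weights can be kept short. In step 3 of the test, round $w_k'$ down to a multiple of $1/(100p)$. Inequality (2) is unaffected. The product in (4) retains at least the fraction $(1-1/(100p))^p\ge0.99$ of its value, so Lemma 1 holds with 22 in place of 18. The algorithms of Theorems 2, 3 and 4 then use numbers of polynomial length. By parallel linear algebra, each of their rounds takes polylogarithmic time with polynomial work.

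We now turn to the linear program

$$(LP)\qquad\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

with integer data. Let $\Delta\ge1$ bound the absolute values of all subdeterminants of

$$\begin{pmatrix}A&b\\c^T&0\end{pmatrix}.$$

If $L$ is the bit size of the data, one may take $\log\Delta=O(L)$.

**Theorem 4** *Let $\Delta$ and $r$ be given, and suppose that $(LP)$ has an optimal solution with at most $r$ nonzero entries. Then the exact optimal value can be computed in $O(r\log n\log(2\Delta))$ rounds. If the optimal solution is unique, it is computed as well.*

PROOF. By shrinking its support we may take the sparse solution $x^*$ to be a vertex. By Cramer's rule its nonzero entries lie in $[1/\Delta,\Delta]$, as do the nonzero slacks of any dual vertex. The optimal value $v^*$ satisfies $|v^*|\le\Delta$ and has denominator at most $\Delta$.

Let $p=n+1$ and

$$\mathcal S=\{(c-A^Ty,\ b^Ty):\ y\in\mathbb R^m\}.$$

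The vector $x=(x^*,1)$ satisfies $x^Ts=v^*$ on $\mathcal S$. Let $F$ be the set of optimal dual slack vectors with all entries at most $2\Delta$. It is nonempty. We maintain $u\in\mathbb R^n$, $v\in\mathbb R$ and $\lambda>0$ such that

$$s\le u\ \text{ for all } s\in F,\qquad u_kx_k^*\le\lambda\ \text{ for all }k,\qquad v\le v^*\le v+\lambda/4. \tag{9}$$

These conditions hold for $u=2\Delta e$, $v=-\Delta$ and $\lambda=8\Delta^2$. A stage has two parts, and in each part the tests run for $T(r+1)$ steps. Hypotheses 2 and 3 of Lemma 1, with $a=r+1$, hold for all the boxes below.

First put $t_i=v+i\lambda/16$, and test the boxes $[0,u]\times[t_i,t_4]$ for $i=1,2,3$. If test $i$ reports, then $v^*<t_i$, since $(s,v^*)\in\mathcal S$ for $s\in F$. If it does not report, then $v^*>t_{i-1}$ by Lemma 1. Let $i$ be the first index that reports, or let $i=4$ if none does. Then $t_{i-2}\le v^*\le t_i$. Replace $v$ by $t_{i-2}$, so that $v\le v^*\le v+\lambda/8$.

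Next test $Q_j(u)\times[v,v+\lambda/8]$ for all $j\le n$, and halve $u_j$ if test $j$ reports. This preserves the first condition of (9). If $u_jx_j^*>\lambda/2$, then on this box

$$x^Ts\ge\lambda/4+v\ge v^*+\lambda/8,$$

so the test does report. Thus (9) now holds with $\lambda/2$ in place of $\lambda$.

After $O(\log(2\Delta))$ stages we have $\lambda<1/\Delta^2$. The interval $[v,v+\lambda/4]$ then contains only one fraction with denominator at most $\Delta$. It is $v^*$, and $O(\log(2\Delta))$ continued fraction steps recover it.

Suppose now that $x^*$ is the only optimal solution. If $x_k^*>0$, then $u_k\le\lambda/x_k^*<1/\Delta$. If $x_k^*=0$, strict complementarity shows that the $k$th slack is positive at a vertex of the dual optimal face, or increases along one of its extreme rays. The slack direction of such a ray can be scaled so that its entries are subdeterminants of $A$, up to sign. Adding it to a vertex if necessary, we obtain $s\in F$ with $s_k\ge1/\Delta$. Hence $u_k\ge1/\Delta$.

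The support of $x^*$ is therefore $\{k:u_k<1/\Delta\}$, and one linear system gives $x^*$. ∎

Finally we show that the linear dependence on $r$ in Theorem 2 is hard to avoid. The reduction is a linear-size variant of the known hardness proofs for flows with large capacities [8, 11].

**Theorem 5** *From a circuit with $\ell$ NAND gates and given inputs, one can construct in logarithmic space integer data $A,b$ with $n=O(\ell)$ and $\bar\chi(A)\le n$, such that $\mathcal K\neq\emptyset$ if and only if the output is 0.*

*Consequently, fix $0<\eta<1$. Suppose that, given $r$ and $K\ge\bar\chi(A)$, an empty $\mathcal K$ of bit size $L$ can be distinguished from one containing a point with at most $r$ nonzero entries, using polynomial work and parallel time $r^{1-\eta}(\log(nKL))^{O(1)}$. Then every circuit with $\ell$ gates can be evaluated with polynomial work in parallel time $\ell^{1-\eta}(\log \ell)^{O(1)}$.*

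PROOF. We build an undirected network, with parallel edges allowed, in which every node has an intended Boolean value. There are two terminals, with values 1 and 0. Each wire $\alpha$ is represented by nodes $\alpha^+$ and $\alpha^-$, with intended values $\alpha$ and $1-\alpha$. For an input wire these nodes are the terminals.

Number the gates in topological order, and let gate $i$ have inputs $\alpha$ and $\beta$. Create eight nodes, one for each triple $(\alpha^\pm,\beta^\pm,\tau)$ with $\tau$ a terminal. Join each to the three members of its triple by edges of capacity $7^{\ell+1-i}$. Its intended value is their majority. The nodes for $(\alpha^-,\beta^-,1)$ and $(\alpha^+,\beta^+,0)$ represent the output of the gate and its complement. Last, join the node representing the output of the circuit to terminal 1 by an edge of capacity 1.

The intended values of the eight triples of a gate run through $\{0,1\}^3$. The intended labeling therefore cuts exactly six edges of each gate. Put $V=6\sum_{i=1}^\ell7^{\ell+1-i}$. The intended cut has capacity $V+1$ if the output is 0, and $V$ otherwise.

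Take any other cut between the terminals, and let $i$ be the first gate with a wrongly labeled node. At least seven edges of gate $i$ are cut. The capacity is thus at least

$$V+7^{\ell+1-i}-6\sum_{i'>i}7^{\ell+1-i'}=V+7 .$$

Hence a flow of value $V+1$ exists exactly when the output is 0.

Write this flow problem in the form $\mathcal K$, with two arcs for each edge and a slack variable for each capacity. Omit one conservation equation. The matrix $A$ is totally unimodular, has full row rank, and has $O(\ell)$ columns. By [18], $\bar\chi(A)$ is the largest value of $\|A_J^{-1}A\|_2$ over all bases $J$. These matrices have entries $0,\pm1$, so $\bar\chi(A)\le n$. The consequence follows on taking $r=K=n$. ∎

For general circuits the best bound we know is depth $O(\ell/\log \ell)$ [13].

## 6 Remarks

We have shown that the number of rounds needed to establish feasibility is governed by the size of a witness and by $\log\bar\chi(A)$. The dimensions enter only through logarithms, and the right-hand side does not enter at all. In particular, rational instances in which both $r$ and $\log K$ are polylogarithmic can be recognized as feasible in polylogarithmic parallel time with polynomial work. Enumerating supports would require about $n^r$ work.

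The results have two limitations. The exact algorithms need an upper bound $K$, or $\Delta$, in advance. Also, when $\mathcal K$ has more than one point, Theorem 2 proves that it is nonempty but does not produce an exact point. Theorem 1 then supplies only an approximate one, which need not be sparse.

Theorem 5 relies on a right-hand side with many scales, and it does not apply to homogeneous polyhedra. For those, the bound of [19] is better than ours once $r(A)\log n$ exceeds $\sqrt n$. We do not know whether $\sqrt{r(A)}$ can replace $r(A)$ in Theorem 3, or whether a single least squares problem per round would suffice.
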